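\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\def\bX{\boldsymbol X}
\def\bx{\boldsymbol x}
\def\bone{\boldsymbol 1}
\def\bzero{\boldsymbol 0}
\def\binfty{\boldsymbol\infty}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\eqd{\stackrel{d}{=}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Hidden domain of attraction for stable laws]{Joint Tails of Stable Risks: When a hidden domain of attraction exists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hidden regular variation, maximal domain of attraction, stable law, infinite divisibility, ratio limit theorem.}

\begin{document}

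\begin{abstract}
Hidden domain of attraction models joint tails that hidden regular variation cannot reach. We prove that it holds, on the cone where all components are large, for every $\alpha$-stable vector with non-constant components, provided that $\alpha>1$ or that the components are identically distributed. The dimension and the spectral measure are arbitrary. All three extreme value types occur, and we identify the form of the limit measures. For each $\alpha\le1$ there is a counterexample with unequal margins. For $\alpha>1$ we also show that every Lipschitz, positively homogeneous functional of a stable element of a separable Banach space is either bounded above or in a maximal domain of attraction.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When risks are asymptotically independent, first order multivariate extreme value theory does not see the probability that all of them are large together. Hidden regular variation (HRV) \cite{LT,Res} recovers this probability if the smallest component has a power tail. Mitra and Resnick \cite{MR} observed that the smallest component may have a tail of Gumbel or Weibull type even when every margin is heavy, and they proposed the model of \emph{hidden domain of attraction} (HDA). For a vector $\bX=(X^1,\dots,X^d)$, the model asks for constants $c_n>0$ and $d_n\in\R$ such that
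\begin{equation}\label{eq:hda}
nP\Bigl[\frac{\bX-d_n\bone}{c_n}\in\cdot\,\Bigr]\stackrel{v}{\to}\nu^0(\cdot)
\end{equation}
on $\E^0=(0,\infty]^d$ or $\E^0=(-\infty,\infty]^d$. Their estimators take \eqref{eq:hda} as a hypothesis, which they verify for a few constructed examples. This leaves open whether HDA closes the gap left by HRV for the classical heavy tailed distributions.

We answer this question for stable laws. Assume that no component is constant.
\begin{enumerate}[(1)]
\item Every stable vector with identically distributed components has HDA. So does every $\alpha$-stable vector with $\alpha>1$. The extreme value index of the smallest component is $1/(m\alpha)$, $0$ or $-1/m$ for a positive integer $m$ (Theorem \ref{thm:main}).
\item For every $\alpha\le1$, some $\alpha$-stable vector with unequal margins does not have HDA (Theorem \ref{thm:counter}).
\item Let $X$ be $\alpha$-stable in a separable Banach space, with $\alpha>1$, and let $g$ be Lipschitz and positively homogeneous. If $g(X)$ is unbounded above, then it has a Pareto type tail of index $m\alpha$ or is in the Gumbel domain (Theorem \ref{thm:functional}). No convexity of $g$ is needed.
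\end{enumerate}
The Gumbel case of (1) extends beyond stable laws. It holds, for example, for every infinitely divisible vector with a non-singular Gaussian part, provided that no positive combination of jumps raises all components (Theorem \ref{thm:id}).

The difficult case throughout is the one in which jumps cannot produce the rare event. Scaling turns the tail into a large deviation probability for a L\'evy process whose moment generating function is finite only on a cone. The optimal exponential tilt may lie on the boundary of that cone, and the tail need not have a saddlepoint approximation of the usual form (Example \ref{eg:slow}). We therefore use logarithmic estimates to control one increment of the process given the rare event, and we read ratios of tail probabilities from its conditional law.

Earlier work on stable tails mostly concerns power decay. The first order term is found in \cite{dA77} for seminorms and in \cite[Section 4.4]{ST} for order statistics; density estimates are in \cite{Wat}. The closest work is by Forsstr\"om and Steif \cite{FS}, who obtain HRV for symmetric stable vectors. Our power tail statements follow the principle of several big jumps used there and in \cite{LRR,DF}. The Gumbel case does not arise for symmetric vectors with $\alpha<2$. Light tailed suprema of certain totally skewed stable processes are studied in \cite{Alb}. For $\alpha=2$, joint tails of vectors are treated in \cite{HH} and high minima of processes in \cite{AMS,CS,WCS}, where the quadratic version of our variational problem appears. Product limits for joint exceedances are derived in \cite{WT} from smoothness assumptions on the tail. The entropy argument in Section \ref{sec:id} is Csisz\'ar's \cite{Csi}; related ideas are Stone's ratio limit theorem \cite{Sto} and Ney's dominating points \cite{Ney}. To our knowledge, the general Gumbel statements for non-Gaussian laws and the counterexamples are new.

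\subsection{Outline}
Section \ref{sec:functional} treats one functional of a stable element. Section \ref{sec:id} gives a ratio limit theorem for joint exceedances. Section \ref{sec:hda} combines them to prove HDA for stable vectors. Section \ref{sec:counter} contains the counterexamples, and Section \ref{sec:conclusion} lists what remains open.

\subsection{Notation and background}\label{sec:notation}
Superscripts denote components, inequalities between vectors or functions hold in every component, and $\min x$ is the smallest component of $x$. We write $\bone$ for the constant $1$, $Q=(0,\infty)^d$, $\stackrel{v}{\to}$ for vague convergence and $\Rightarrow$ for weak convergence. For $\alpha\ne1$ set
\[
\beta=\alpha/(\alpha-1),\qquad\text{so that}\qquad \beta/\alpha=\beta-1 .
\]

Let $B$ be a separable Banach space and $X$ an infinitely divisible element of $B$. We write $X(s)$, $s\ge0$, for the L\'evy process with $X(1)=X$, and $\Pi$ for its L\'evy measure. The \emph{jump cone} $K$ is the closed convex cone generated by $\supp\Pi$, with $K=\{0\}$ if $\Pi=0$. The jumps in a set bounded away from $0$ form a compound Poisson process independent of the rest. If the jumps are bounded, $\|X\|$ has all exponential moments \cite{dA80}.

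The element $X$ is $\alpha$-stable, $0<\alpha\le2$, if
\begin{equation}\label{eq:stable}
X(s)\eqd s^{1/\alpha}X+b(s)\qquad(s>0)
\end{equation}
for some $b(s)\in B$, and strictly stable if $b(s)\equiv0$. For stable $X$ we have $\Pi(t\,\cdot)=t^{-\alpha}\Pi(\cdot)$, with $\Pi=0$ if $\alpha=2$, and $E\|X\|^p<\infty$ for $0<p<\alpha$. If $\alpha\neq1$, then $X=Y+b$ with $Y$ strictly stable and $b$ constant. If $\alpha=1$, then
\begin{equation}\label{eq:one}
b(s)=(s\log s)\,v,\qquad v=\int_{1<\|y\|\le e}y\,\Pi(dy).
\end{equation}
The support of $X$ is a closed affine subspace if $\alpha\ge1$, and is $b+K$ if $\alpha<1$ \cite{Raj}. Since $EY=0$ when $\alpha>1$, we have $0\in\supp Y$ for all $\alpha\ne1$.

For a random element $Y$ of $B$ with law $\mu$, put
\[
\kappa(\theta)=\log Ee^{\theta(Y)}\quad(\theta\in B^*),\qquad I(z)=\sup_{\theta\in B^*}\{\theta(z)-\kappa(\theta)\}\quad(z\in B).
\]
We use Cram\'er's theorem for the mean $\bar Y_n$ of $n$ independent copies \cite{BZ,DV}; see also \cite[Chapter 6]{DZ}. For open $O$, with no moment assumption,
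\[
\liminf n^{-1}\log P[\bar Y_n\in O]\ge-\inf_OI .
\]
If $\|Y\|$ has all exponential moments, then $\limsup n^{-1}\log P[\bar Y_n\in C]\le-\inf_CI$ for closed $C$.

Let $H$ denote relative entropy. By Jensen's inequality, $I(z)\le H(\rho\,|\,\mu)$ if $\rho$ has bounded support and mean $z$. Conditioning $\mu$ on a small ball shows that $I$ is finite somewhere in every neighborhood of a point of $\supp\mu$. Taking $\rho$ proportional to $e^{\theta}\mu$ on a large ball shows that
\begin{equation}\label{eq:bidual}
\kappa(\theta)=\sup_z\{\theta(z)-I(z)\}.
\end{equation}
If $Y$ is strictly stable and $\alpha\ne1$, then
\begin{equation}\label{eq:homog}
\kappa(s\theta)=s^\alpha\kappa(\theta),\qquad I(sz)=s^\beta I(z)\qquad(s>0).
\end{equation}
Finally, we use the sandwich form of the Hahn--Banach theorem: if a finite continuous concave function lies below a proper convex function, then a continuous affine function lies between them.

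\section{Domain of attraction of a risk functional}\label{sec:functional}

Call $g:B\to\R$ a \emph{risk functional} if it is Lipschitz and $g(tx)=tg(x)$ for $t\ge0$.

\begin{thm}\label{thm:functional}
Let $X$ be $\alpha$-stable in $B$ and let $g$ be a risk functional. Let $m$ be the least number of points $y_i\in\supp\Pi$ with $g(y_1+\dots+y_m)>0$, and $m=\infty$ if there are none.
\begin{enumerate}[(i)]
\item If $m<\infty$, then
\[
\lim_{t\to\infty}t^{m\alpha}P[g(X)>t]=\frac1{m!}\,\Pi^{\otimes m}\{g(y_1+\dots+y_m)>1\}\in(0,\infty).
\]
\item Suppose that $m=\infty$, $\alpha>1$ and $g(X)$ is unbounded above. Let $I$ be the rate function of $Y=X-EX$ and put $c=\inf\{I(z):g(z)>1\}$. Then $0<c<\infty$, $-\log P[g(X)>t]\sim ct^\beta$, and
\begin{equation}\label{eq:gumbel}
\lim_{t\to\infty}\frac{P[g(X)>t+x\,t^{1-\beta}]}{P[g(X)>t]}=e^{-\beta cx}\qquad(x\in\R).
\end{equation}
In particular, $g(X)$ is in the Gumbel domain of attraction.
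\end{enumerate}
\end{thm}

\begin{rem}
In $\R^d$ the theorem covers every order statistic and the distance to any closed cone. These are the radial variables used in the search for hidden risks on successive cones \cite{DMR}. For a continuous stable process on a compact set, it covers the supremum, the infimum and the quantiles of the occupation measure.
\end{rem}

The following lemma is used here and in Section \ref{sec:hda}.

\begin{lem}\label{lem:monotone}
Let $G>0$ be non-increasing. Suppose that, for all $x>0$ or for all $x<0$, and for all $\eps>0$,
\begin{equation}\label{eq:twosided}
\limsup_{N\to\infty}\frac{G(N+x+\eps)}{G(N)}\le e^{-cx}\le\liminf_{N\to\infty}\frac{G(N+x-\eps)}{G(N)}.
\end{equation}
Then $G(N+x)/G(N)\to e^{-cx}$ locally uniformly in $x\in\R$, and $-N^{-1}\log G(N)\to c$.
\end{lem}

\begin{proof}
Replace $x$ by $x\mp\eps$ and let $\eps\downarrow0$. Taking reciprocals handles the other sign of $x$, and monotonicity gives local uniformity. The last claim follows by summing $\log G(N+1)-\log G(N)$.
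\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:functional}]
After rescaling the norm, we may assume that $g$ is $1$-Lipschitz.

\smallskip
\emph{Part (i).} Suppose that $y_i\in\supp\Pi$ and $g(y_1+\dots+y_m)>u>0$. Deleting any one $y_i$ makes $g$ non-positive, so $\|y_i\|>u$ for every $i$. Hence
\[
\Pi^{\otimes m}\{g(y_1+\dots+y_m)>u\}=Cu^{-m\alpha}
\]
with $C<\infty$. The set is open and meets the support, so $C>0$. The formula also shows that the level set $\{g(y_1+\dots+y_m)=1\}$ is null.

Put $k=2m+1$ and $\eta=1/(2k)$. Let $M_t$ count the jumps of norm greater than $\eta t$ during $[0,1]$, and let $W_t(\cdot)$ be the process with such jumps removed. By Etemadi's maximal inequality, \eqref{eq:stable} and $E\|X\|^{\alpha/2}<\infty$,
\[
P\bigl[\sup_{s\le1}\|W_t(s)\|\ge\eta t\bigr]\le P[M_t\ge1]+P\bigl[\sup_{s\le1}\|X(s)\|\ge\eta t\bigr]=O(t^{-\alpha/2}).
\]
On leaving a ball of radius $\eta t$ about its starting point, $W_t$ has moved at most $2\eta t$. The strong Markov property, applied at $k$ successive exits, gives
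\[
P[\|W_t(1)\|>t]=O(t^{-k\alpha/2})=o(t^{-m\alpha}).
\]
If $M_t<m$, then $g(X)\le\|W_t(1)\|$. Also $P[M_t>m]=o(t^{-m\alpha})$. So only the event $[M_t=m]$ contributes. Its probability is asymptotic to $(t^{-\alpha}\Pi\{\|y\|>\eta\})^m/m!$. Given this event, the large jumps divided by $t$ are independent with law proportional to $\Pi$ on $\{\|y\|>\eta\}$. They are independent of $W_t(1)/t$, which tends to $0$ in probability. This proves (i).

\smallskip
\emph{Part (ii), Step 1: the rate function.} Write $X=Y+b$. Finite sums of points of $\supp\Pi$ are dense in $K$, so $g\le0$ on $K$. Therefore
\[
g^*(x)=\sup_{k\in K}g(x+k)
\]
is finite, $1$-Lipschitz and positively homogeneous.

If $\theta$ is positive somewhere on $K$, then $\theta(Y)$ has a power right tail and $\kappa(\theta)=\infty$. If $\theta\le0$ on $K$, then deleting the jumps of norm greater than $1$ can only increase $\theta(Y)$. Together with \eqref{eq:homog}, this gives a constant $C_0$ such that
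\begin{equation}\label{eq:kbound}
0\le\kappa(\theta)\le C_0\|\theta\|^\alpha\qquad\text{whenever $\theta\le0$ on $K$}.
\end{equation}
A point $z$ with $g(z)>1$ is at distance more than $1$ from $K$. So $\theta(z)>1$ for some $\theta$ of norm $1$ with $\theta\le0$ on $K$, and $c\ge\sup_{s>0}(s-C_0s^\alpha)>0$. Since $g(Y)$ is unbounded above, the open set $\{g>1\}$ meets $\supp Y$, and $c<\infty$.

As $\kappa(\theta)<\infty$ forces $\theta\le0$ on $K$, we have $I(x)\ge I(x+k)$ for $k\in K$. By \eqref{eq:homog},
\[
I(x)\ge c\,g^*(x)_+^\beta\ge c+\beta c\,(g^*(x)-1).
\]
Let $\eta>0$ and $g^*(z)\ge1-\eta$. Then $I(x)\ge c-\beta c\eta-\beta c\|x-z\|$ for all $x$. The sandwich theorem and \eqref{eq:bidual} give $\theta=\theta_z$ with
\begin{equation}\label{eq:thetaz}
\|\theta\|\le\beta c,\qquad \theta(z)-\kappa(\theta)\ge c-\beta c\eta .
\end{equation}
By \eqref{eq:kbound}, $\kappa(\theta)$ is bounded uniformly in $z$ and $\eta$.

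\smallskip
\emph{Step 2: the frequency of small increments.} Put $G(N)=P[g(X)>N^{1/\beta}]$ and $\kappa_0=(\beta-1)c$. Fix $s,\eps>0$. Let $Y_1,Y_2,\dots$ be independent copies of $Y(s)$, with partial sums $S_j$, and let $n=\lfloor N/s\rfloor$. Then $G(N)=P(A_N)$, where
\[
A_N=\bigl[g\bigl(S_n+(ns)^{1/\alpha}b\bigr)>r_N\bigr],\qquad r_N=(ns)^{1/\alpha}N^{1/\beta}\sim ns .
\]
The rate function of $Y_1/s$ is $sI$. So Cram\'er's lower bound and \eqref{eq:homog} give
\begin{equation}\label{eq:lowerA}
P(A_N)\ge e^{-n(sc+o(1))}.
\end{equation}
Let $U=\{\|y\|<\eps\}$ and $p=P[Y_1\in U]>0$. Put $C_1=\beta c+s$ and
\[
D=\bigl(p\,e^{-s\kappa_0-2C_1\eps},\;p\,e^{-s\kappa_0+2C_1\eps}\bigr),\qquad \hat u_n=\frac1n\sum_{i\le n}1_U(Y_i).
\]
We claim that
\begin{equation}\label{eq:freq}
P[\hat u_n\in D\mid A_N]\to1 .
\end{equation}

Let $Y_i^R$ be $Y_i$ with its jumps of norm greater than $R$ removed, and let $\pi_R$ be the probability that there is such a jump. Splitting according to that event gives, for all $\vartheta\in B^*$ and $|q|\le1$,
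\begin{equation}\label{eq:trunc}
Ee^{\vartheta(Y_1^R)+q1_U(Y_1)}\le\Bigl(1+\frac{e^2\pi_R}{1-\pi_R}\Bigr)Ee^{\vartheta(Y_1)+q1_U(Y_1)} .
\end{equation}
Given $\eta>0$, take $R$ so large that the factor in parentheses is at most $e^\eta$. The removed jumps lie in $K$. So for large $N$, on $A_N\cap[\hat u_n\notin D]$, the mean of the pairs $(Y_i^R/s,1_U(Y_i))$ lies in the closed set
\[
\Gamma=\{(z,u):g^*(z)\ge1-\eta,\ u\in[0,1]\setminus D\}.
\]
These pairs have all exponential moments. Let $I_R$ be their rate function. Take $(z,u)\in\Gamma$ and $\theta$ as in \eqref{eq:thetaz}. By \eqref{eq:trunc}, for $1/2\le a\le2$ and $|q|\le1$,
\[
I_R(z,u)+\eta\ge\Phi(a,q):=sa\,\theta(z)+qu-\log Ee^{a\theta(Y_1)+q1_U(Y_1)} .
\]

Suppose first that $|\kappa(\theta)-\kappa_0|\ge\eps$. By \eqref{eq:homog} and \eqref{eq:thetaz},
\[
\Phi(a,0)\ge sc-2s\beta c\eta+s\psi(a),\qquad \psi(a)=(a-1)c+(a-a^\alpha)\kappa(\theta).
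\]
Here $\psi(1)=0$, $\psi'(1)=(\alpha-1)(\kappa_0-\kappa(\theta))$, and $\psi''$ is uniformly bounded on $[1/2,2]$. So the maximum of $\psi$ is bounded below by a positive constant.

Suppose next that $|\kappa(\theta)-\kappa_0|<\eps$. Then
\[
p_\theta:=E\bigl[e^{\theta(Y_1)-s\kappa(\theta)};\,Y_1\in U\bigr]
\]
is within a factor $e^{C_1\eps}$ of $pe^{-s\kappa_0}$. So $|u-p_\theta|$ is bounded below by a positive constant. Hoeffding's lemma gives
\[
\Phi(1,q)\ge sc-s\beta c\eta+q(u-p_\theta)-q^2/8,
\]
and we take $q=u-p_\theta$.

In both cases $I_R(z,u)\ge sc+\zeta-(1+2s\beta c)\eta$, where $\zeta>0$ does not depend on $z$, $u$, $\eta$ or $R$. For small $\eta$, Cram\'er's upper bound and \eqref{eq:lowerA} yield \eqref{eq:freq}.

\smallskip
\emph{Step 3: removing one increment.} By exchangeability, $P[Y_n\in U\mid A_N]=E[\hat u_n\mid A_N]$. By \eqref{eq:freq}, all limit points of this quantity lie in the closure of $D$. Put
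\[
G_N(u)=P\bigl[g\bigl(S_{n-1}+(ns)^{1/\alpha}b\bigr)>r_N+u\bigr].
\]
Since $g$ is $1$-Lipschitz,
\[
p\,G_N(\eps)\le P[Y_n\in U,\ A_N]\le p\,G_N(-\eps).
\]
The law of $S_{n-1}+(ns)^{1/\alpha}b$ is that of $((n-1)s)^{1/\alpha}X$, up to a deterministic shift tending to $0$. Moreover,
\[
\Bigl(\frac{r_N+u+o(1)}{((n-1)s)^{1/\alpha}}\Bigr)^\beta=N+(\beta-1)s+\beta u+o(1).
\]
With $x=(\beta-1)s$ we have $s\kappa_0=cx$, and hence
\[
\limsup\frac{G(N+x+2\beta\eps)}{G(N)}\le e^{-cx+2C_1\eps},\qquad
\liminf\frac{G(N+x-2\beta\eps)}{G(N)}\ge e^{-cx-2C_1\eps}.
\]
Since $G$ is monotone and $s,\eps$ are arbitrary, \eqref{eq:twosided} holds for all $x>0$. Lemma \ref{lem:monotone} and $(t+xt^{1-\beta})^\beta=t^\beta+\beta x+o(1)$ complete the proof.
\end{proof}

\section{Joint exceedances of infinitely divisible risks}\label{sec:id}

To obtain a limit measure we must move the thresholds of the components separately. In this section $B=C(T)$, where $T$ is a compact metric space, and elements of $B^*$ are identified with signed measures. Finite $T$ gives random vectors. Stability is needed only at small times: we assume that
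\begin{equation}\label{eq:local}
s^{-1/\alpha}X(s)\Rightarrow Y\qquad(s\downarrow0)
\end{equation}
for some $\alpha\in(1,2]$. The limit $Y$ is then strictly $\alpha$-stable. The functions $\kappa$ and $I$ refer to $Y$, and $K$ is the jump cone of $X$.

\begin{thm}\label{thm:id}
Let $X$ be infinitely divisible in $C(T)$ and satisfy \eqref{eq:local} with $\supp Y=C(T)$. Suppose that $K$ contains no strictly positive function. Then $\kappa$ has a unique minimizer $w$ among the probability measures on $T$ that are non-positive on $K$. Put $\lambda=(\alpha\kappa(w))^{1-\beta}$. Then $0<\lambda<\infty$, $-\log P[X>t\bone]\sim\lambda t^\beta/\beta$, and
\begin{equation}\label{eq:idratio}
\lim_{t\to\infty}\frac{P[X>t\bone+t^{1-\beta}h]}{P[X>t\bone]}=\exp\Bigl(-\lambda\int_Th\,dw\Bigr)\qquad(h\in C(T)).
\end{equation}
Given $X>t\bone$, any measurably chosen location of the minimum of $X$ converges in law to $w$.
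\end{thm}

\begin{rem}
In $\R^d$, every infinitely divisible vector with a non-singular Gaussian covariance $\Sigma$ satisfies \eqref{eq:local} with $\alpha=2$ and $Y\sim N(0,\Sigma)$. So if $K\cap Q=\emptyset$, it has HDA, whatever its L\'evy measure. The vector $w$ minimizes $w^\top\Sigma w$ among the convex combinations of the risks that never jump upwards.
\end{rem}

\subsection{A ratio limit theorem}
We treat two settings together. The first is used in Section \ref{sec:hda}.
\begin{enumerate}[(a)]
\item $Y$ is any infinitely divisible element of $C(T)$, $Z_N(s)=Y(s)$ and $K_0=\{0\}$.
\item $X$ and $Y$ satisfy \eqref{eq:local}, $Z_N(s)=N^{1/\alpha}X(s/N)$ and $K_0=K$.
\end{enumerate}
In both, $Z_N(s)\Rightarrow Y(s)$ as $N\to\infty$. In (b), if $\theta\le0$ on $K$, then
\begin{equation}\label{eq:mgf}
\kappa_N(\theta):=\log Ee^{\theta(Z_N(1))}\to\kappa(\theta)<\infty .
\end{equation}
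Indeed, the L\'evy measure of $\theta(Z_N(1))$ lives on $(-\infty,0)$, where $e^x$ is bounded, so \eqref{eq:mgf} follows from convergence of the L\'evy triplets \cite[Theorem 8.7]{Sato}. Define the convex function
\[
c(r)=\inf\{I(z):z+k>r\bone\text{ for some }k\in K_0\}.
\]
By the definition of $I$, every positive measure $\vartheta$ with $\vartheta\le0$ on $K_0$ satisfies
\begin{equation}\label{eq:weak}
c(r)\ge r\vartheta(\bone)-\kappa(\vartheta).
\end{equation}

\begin{prop}\label{prop:ratio}
In setting (a) or (b), suppose that $c(\cdot)$ is finite near $r$, and let $\lambda$ be a subgradient at $r$. There is a positive measure $\theta$ with $\theta\le0$ on $K_0$, $\theta(\bone)=\lambda$ and $\kappa(\theta)=\lambda r-c(r)$, which has the following properties. Let $b_N\in C(T)$ satisfy $b_N/N\to r\bone$, and put $p_N=P[Z_N(N)>b_N]$. For $s,\eps>0$ and $y\in\supp Y(s)$,
\begin{equation}\label{eq:time}
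\begin{split}
\limsup_{N\to\infty}\ p_N^{-1}P[Z_N(N-s)+y>b_N+\eps\bone]&\le e^{\theta(y)-s\kappa(\theta)},\\
\liminf_{N\to\infty}\ p_N^{-1}P[Z_N(N-s)+y>b_N-\eps\bone]&\ge e^{\theta(y)-s\kappa(\theta)}.
\end{split}
\end{equation}
If $h$ is a difference of two points of $\supp Y$, then
\begin{equation}\label{eq:space}
\limsup_{N\to\infty}\ p_N^{-1}P[Z_N(N)>b_N+h+\eps\bone]\le e^{-\theta(h)} .
\end{equation}
\end{prop}

\begin{proof}
\emph{The tilt.} As $c(\cdot)$ is non-decreasing, $\lambda\ge0$. The convex function $I_0(z)=\inf_{k\in K_0}I(z-k)$ is at least $c(r')$ whenever $r'<\min z$. Hence $I_0(z)\ge c(r)+\lambda(\min z-r)$. The sandwich theorem gives $\theta$ and a constant $a$ with
\[
I_0(z)\ge\theta(z)-a\ge c(r)+\lambda(\min z-r)\qquad(z\in C(T)).
\]
The second inequality implies $a\le\lambda r-c(r)$ and $\theta(z)\ge\lambda\min z$. So $\theta$ is positive and $\theta(\bone)=\lambda$. The first inequality and \eqref{eq:bidual} imply $\theta\le0$ on $K_0$ and $\kappa(\theta)\le a$. With \eqref{eq:weak}, this gives $\kappa(\theta)=\lambda r-c(r)$.

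\smallskip
\emph{A lower bound.} We show that
\begin{equation}\label{eq:lower}
\liminf N^{-1}\log p_N\ge-c(r).
\end{equation}
Let $I(z)<\infty$, $k\in K_0$ and $z+k>(r+3\delta)\bone$. By Cram\'er's lower bound, there is an integer $l$ with
\[
P[\|Y(l)/l-z\|<\delta]>e^{-l(I(z)+\delta)}.
\]
The same inequality holds for $Z_N(l)$ when $N$ is large. Write $N=jl+u$ with $j$ an integer and $l\le u<2l$. Using $j$ independent blocks,
\[
P[\|Z_N(jl)-jlz\|<\delta N]\ge e^{-N(I(z)+\delta)}.
\]
For the remaining time we claim that $P[\|Z_N(u)-Nk\|<\delta N]\ge e^{-o(N)}$.

This is clear in (a). In (b), put $t=N^{1/\beta}$; the event is $\|X(u/N)-tk\|<\delta t$. Approximate $k$ by a finite sum $\sum a_iy_i$, with $a_i>0$ and distinct non-zero $y_i\in\supp\Pi$, and take small disjoint balls around the $y_i$. Require exactly $\lfloor ta_i\rfloor$ jumps in the $i$-th ball before time $u/N$. This has probability $e^{-O(t\log N)}=e^{-o(N)}$, since $\beta>1$. The rest of $X(u/N)$ is independent of these jumps and tends to $0$ in probability. This proves the claim.

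For large $N$ the two events together imply $Z_N(N)>b_N$. So the left side of \eqref{eq:lower} is at least $-c(r+3\delta)-\delta$. Continuity of $c(\cdot)$ at $r$ gives \eqref{eq:lower}.

\smallskip
\emph{One increment.} Let $A=[Z_N(N)>b_N]$ and $d\tilde P=e^{\theta(Z_N(N))-N\kappa_N(\theta)}dP$. Since $\theta$ is positive, \eqref{eq:lower} and $\kappa_N(\theta)\to\kappa(\theta)$ give
\[
H\bigl(P[\,\cdot\mid A]\,\big|\,\tilde P\bigr)\le-\log p_N-\theta(b_N)+N\kappa_N(\theta)\le o(N).
\]
Let $\mu_N$ be the law of $Z_N(s)$. Under $\tilde P$, the first $\lfloor N/s\rfloor$ increments of length $s$ are independent with law $\tilde\mu_N=e^{\theta-s\kappa_N(\theta)}\mu_N$. Under $P[\,\cdot\mid A]$, each has law
\[
\rho_N(dz)=p_N^{-1}P[Z_N(N-s)+z>b_N]\,\mu_N(dz).
\]
Relative entropy with respect to a product measure is superadditive, so $H(\rho_N|\tilde\mu_N)\to0$. By Pinsker's inequality, $\rho_N-\tilde\mu_N\to0$ in total variation.

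Let $U$ be the open ball of radius $\delta<\eps$ around $y$. Since $\liminf\mu_N(U)>0$,
\[
\frac{\rho_N(U)}{\mu_N(U)}-\frac{\tilde\mu_N(U)}{\mu_N(U)}\to0 .
\]
The first fraction lies between the two ratios in \eqref{eq:time}. The second is within a factor $e^{\lambda\delta}$ of $e^{\theta(y)-s\kappa_N(\theta)}$. Letting $\delta\downarrow0$ proves \eqref{eq:time}.

For \eqref{eq:space}, let $h=y-y'$ and use \eqref{eq:time} with $s=1$ and $\eps/2$. Apply its first line to $(b_N,y')$ and its second line to $(b_N+h+\eps\bone,y)$. The two numerators coincide, and division gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Use setting (b) with $r=1$. By full support and \eqref{eq:homog}, $c(r)=c(1)r^\beta<\infty$ for $r>0$. The subgradient at $1$ is therefore $\lambda=\beta c(1)$.

Separating $K$ from the open cone of strictly positive functions gives a probability measure that is non-positive on $K$. For every such measure $w'$, we have $0<\kappa(w')<\infty$ by full support and \eqref{eq:mgf}. By \eqref{eq:weak},
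\[
c(1)\ge\sup_{s>0}\{s-s^\alpha\kappa(w')\}=\beta^{-1}(\alpha\kappa(w'))^{1-\beta}>0 .
\]
Equality holds for $w=\theta/\lambda$, because $c(1)=\lambda-\kappa(\lambda w)$. So $w$ is a minimizer and $\lambda$ has the stated value. The minimizer is unique because full support makes $\kappa$ strictly convex.

With $N=t^\beta$, the numerator in \eqref{eq:idratio} is $P[Z_N(N)>N\bone+h]$. Apply \eqref{eq:space} with $b_N=N\bone$ and the shift $h-\eps\bone$, and again with $b_N=N\bone+h$ and the shift $-h-\eps\bone$. Letting $\eps\downarrow0$ gives \eqref{eq:idratio}. The logarithmic asymptotics follow from \eqref{eq:lower} and the Chernoff bound with tilt $\theta$.

Finally, put $W=t^{\beta-1}(X-t\bone)$. Let $C\subset T$ be closed, let $f$ be continuous with $1_C\le f\le1$, and let $\eta>0$. If the minimum is attained in $C$ and $j\eta<\min W\le(j+1)\eta$, then $W>j\eta\bone$ holds while $W>j\eta\bone+\eta f$ fails. Sum over $j\ge0$, using \eqref{eq:idratio} and conditional tightness of $\min W$. The upper limit of the conditional probability of a minimum in $C$ is at most
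\[
\frac{1-e^{-\lambda\eta w(f)}}{1-e^{-\lambda\eta}}.
\]
Letting $\eta\downarrow0$ and $f\downarrow1_C$ gives the bound $w(C)$, which proves the weak convergence.
\end{proof}

\section{Hidden domain of attraction for stable vectors}\label{sec:hda}

\begin{defn}\label{defn:hda}
A vector $\bX$ in $\R^d$ has \emph{hidden domain of attraction} if \eqref{eq:hda} holds for a Radon measure $\nu^0$ on $\E^0$, and $y\mapsto\exp\{-\nu^0((y\bone,\binfty])\}$ is a non-degenerate extreme value distribution. Its index is denoted by $\gamma^0$. The state space is $(0,\infty]^d$ if $\gamma^0>0$ and $(-\infty,\infty]^d$ otherwise.
\end{defn}

This is the limit relation of \cite{MR} on the cone $\E^0$, written in $d$ dimensions. The standard case of \cite{MR} also assumes equal margins and asymptotic independence; we do not build these into the definition.

Let $V$ be the linear space parallel to the affine hull of $\supp\bX$. For non-empty $J\subset\{1,\dots,d\}$, let $V_J$ be the projection of $V$ on $\R^J$. Let $L_J$ be Lebesgue measure on $V_J$, placed in $(-\infty,\infty]^d$ by setting the components outside $J$ equal to $\infty$.

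\begin{thm}\label{thm:main}
Let $\bX$ be $\alpha$-stable in $\R^d$ with no constant component. Suppose that $\alpha>1$, or that $b(s)$ in \eqref{eq:stable} is a multiple of $\bone$ for every $s$. Then $\bX$ has HDA, of one of the following three types.
\begin{enumerate}
\item[(F)] If $K\cap Q\ne\emptyset$, let $m\le d$ be the least number of points of $\supp\Pi$ with sum in $Q$. Then $\gamma^0=1/(m\alpha)$, and $\nu^0$ is a multiple of $\Pi^{*m}$ restricted to $Q$.
\item[(W)] If $\min\bx$ attains its supremum over $\supp\bX$ at a relative interior point, then for some $J$ the measure $\nu^0$ is a multiple of $L_J$, and $\gamma^0=-1/\dim V_J$.
\item[(G)] Otherwise $\gamma^0=0$, and for some $J$ and some $w\in(0,\infty)^J$ the measure $\nu^0$ is a multiple of $e^{-\langle w,y\rangle}L_J(dy)$.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}[(i)]
\item The $j$-th component of $b(s)$ is determined by the law of $X^j$. So the theorem covers all stable vectors with identical non-degenerate margins, and all strictly stable vectors with no constant component. Only case (G) uses the hypothesis on $\alpha$ or $b(s)$.
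\item If $V=\R^d$, the limit in (G) can be normalized to $\nu^0((\bx,\binfty])=e^{-\langle w,\bx\rangle}$, where $w$ is a probability vector. For $\alpha>1$ it is the minimizer in Theorem \ref{thm:id}. The semi-parametric limit of \cite{MR} is then parametric, however irregular $\Pi$ may be.
\end{enumerate}
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\bar F(t)=P[\min\bX>t]$. This function is continuous, because the components have densities. Convergence of the masses of all sets $(\bx,\binfty]$ to those of a Radon measure implies vague convergence on $\E^0$.

\smallskip
\emph{Case (F).} Apply Theorem \ref{thm:functional}(i) to $g(y)=\min_jy^j/x^j$ for each $\bx\in Q$. The number $m$ is the same for all $\bx$, and $m\le d$ by Carath\'eodory's theorem for cones.

\smallskip
\emph{Case (W).} On its affine hull $\mathcal A$, the law of $\bX$ has a bounded continuous density $f=f_{1/2}*f_{1/2}$, where $f_{1/2}$ is the density of $\bX(1/2)$. The density $f$ is positive at every relative interior point $z$ of the support. Indeed, near $z/2$ both $\{f_{1/2}>0\}$ and $z-\{f_{1/2}>0\}$ are open and dense, so they intersect.

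Let $t^*$ be the supremum in (W). By concavity, it is the maximum of $\min\bx$ over $\mathcal A$. Put $\mathcal P=\{\bx\in\mathcal A:\bx\ge t^*\bone\}$, and let $J$ be the set of $j$ such that $x^j=t^*$ throughout $\mathcal P$. By averaging, we can choose $z\in\mathcal P$ in the relative interior of the support, with $z^j>t^*$ for $j\notin J$. In particular $J\ne\emptyset$. Also $k:=\dim V_J\ge1$, since no component is constant.

Let $\iota:V_J\to V$ be a linear right inverse of the projection. Write points of $\mathcal A$ as $z+\iota y+h$, where $y\in V_J$, $h\in V$ and $h^J=0$. Write $f(y,h)$ for the density in these coordinates. By Tonelli's theorem, $y\mapsto\int f(y,h)\,dh$ equals, at every point, the convolution of two bounded stable densities. So it is continuous, and Scheff\'e's lemma gives $f(y,\cdot)\to f(0,\cdot)$ in $L^1$ as $y\to0$.

If $y\in V_J$ and $y\ge0$, then $z+\eps\iota y\in\mathcal P$ for small $\eps>0$, which forces $y=0$. Therefore $\{y\in V_J:y>x^J\}$ is bounded for each $\bx\in\R^d$. For $j\notin J$, the set $\{h:z^j+h^j=t^*\}$ is null or empty. Substituting $\eps y$ for $y$ and using dominated convergence, we get
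\[
\eps^{-k}P[\bX>t^*\bone+\eps\bx]\to L_J((\bx,\binfty])\int f(0,h)\,1\{z^j+h^j>t^*,\ j\notin J\}\,dh
\]
as $\eps\downarrow0$. The integral is finite, and it is positive because $f(0,0)>0$. Finally, $L_J((y\bone,\binfty])$ is a positive multiple of $(-y)_+^k$. This proves (W), with $d_n=t^*$ and $c_n=n^{-1/k}$.

\smallskip
\emph{Case (G), Step 1: scaling.} Here $K\cap Q=\emptyset$. If $\alpha\ge1$, then $V\cap Q\neq\emptyset$. Otherwise the polyhedral function $\min\bx$ would be bounded above on the affine support, and would attain its maximum there, which is case (W). We choose $Y$, $N=N(t)$, $b_N$ and $r$ so that
\begin{equation}\label{eq:scaling}
N^{1/\alpha}(\bX-t\bone)\eqd Y(N)-b_N,\qquad N\to\infty,\qquad b_N/N\to r\bone .
\end{equation}
\begin{itemize}
\item If $\alpha>1$, write $\bX=Y+b$. Let $t\to\infty$, $N=t^\beta$, $b_N=N\bone-N^{1/\alpha}b$ and $r=1$.
\item If $\alpha<1$, subtract a multiple of $\bone$ so that $\bX=Y$ is strictly stable. Let $t\uparrow0$, $N=|t|^\beta$, $b_N=-N\bone$ and $r=-1$.
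\item If $\alpha=1$, then $v=-\tau\bone$ in \eqref{eq:one}, and $\tau\ge0$ because $v\in K$. If $\tau=0$, every linear functional that is non-negative on $K$ vanishes on $K$. Then $K=V$, which is impossible. So $\tau>0$ and $\bone\in V$. Let $Y=\bX$, $t\to\infty$, $N=e^{t/\tau}$, $b_N=0$ and $r=0$.
\end{itemize}

We use setting (a) of Proposition \ref{prop:ratio}. In each case $\supp Y$ contains a point greater than $r\bone$, so $c(\cdot)$ is finite near $r$.

To see that $c(r)>0$, separate $K$ from $Q$ by a non-zero $\vartheta\ge0$ with $\vartheta\le0$ on $K$. Then $\kappa(\vartheta)<\infty$. If $\alpha<1$, the relative interior of $K$ misses the polyhedron $[0,\infty)^d$, since we are not in case (W). The polyhedral separation theorem \cite[Theorem 20.2]{Roc} then lets us take $\vartheta$ not identically zero on $K$, so that $\kappa(\vartheta)<0$. Now
\[
\kappa(s\vartheta)=
\begin{cases}
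s^\alpha\kappa(\vartheta),&\alpha\ne1,\\
s\kappa(\vartheta)+\tau\vartheta(\bone)\,s\log s,&\alpha=1.
\end{cases}
\]
In all three cases $sr\vartheta(\bone)-\kappa(s\vartheta)>0$ for small $s$. So $c(r)>0$ by \eqref{eq:weak}. It follows that the measure $\theta$ of Proposition \ref{prop:ratio} is non-zero, that is, $\lambda>0$.

Define measures on $(-\infty,\infty]^d$ by
\[
\nu_t=P[N^{1/\alpha}(\bX-t\bone)\in\cdot\,]/\bar F(t),
\]
and write $\bar\nu_t(\bx)=\nu_t((\bx,\binfty])$. The differences of points of $\supp Y$ fill $V$. So \eqref{eq:space}, applied to $b_N+\bx$, gives
\begin{equation}\label{eq:quasi}
\limsup_t\frac{\bar\nu_t(\bx+h+\eps\bone)}{\bar\nu_t(\bx)}\le e^{-\theta(h)}\qquad(\bx\in\R^d,\ h\in V,\ \eps>0).
\end{equation}

\smallskip
\emph{Step 2: the minimum.} We show that
\begin{equation}\label{eq:min}
\bar\nu_t(x\bone)\to e^{-\lambda x}\qquad(x\in\R).
\end{equation}
For $\alpha>1$ this is \eqref{eq:gumbel} with $g=\min$. For $\alpha=1$ it follows from \eqref{eq:quasi}, because $\bone\in V$.

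For $\alpha<1$, put $c=c(-1)$ and $G(N)=\bar F(-N^{1/\beta})$. By \eqref{eq:homog}, $c(r)=c|r|^\beta$ for $r<0$. So $\lambda=|\beta|c$ and $\kappa(\theta)=(\beta-1)c$. Strict stability gives, for fixed $s\ge0$ and $u\in\R$,
\[
P[Y(N-s)>(-N+u)\bone]=G\bigl(N+(\beta-1)s+|\beta|u+o(1)\bigr).
\]
Thus \eqref{eq:time} with $y=0$ yields \eqref{eq:twosided} for all $x=(\beta-1)s<0$. Lemma \ref{lem:monotone} and the last display with $s=0$ prove \eqref{eq:min}.

\smallskip
\emph{Step 3: the form of the limit points.} By \eqref{eq:min}, every sequence of thresholds tending to the endpoint has a subsequence $t_k$ along which $\nu_{t_k}$ converges vaguely. The limit $\nu$ satisfies $\bar\nu(x\bone)=e^{-\lambda x}$, so it has no mass at the point $\binfty$. From \eqref{eq:quasi} and the portmanteau theorem,
\[
\bar\nu(\bx+h+2\eps\bone)\le e^{-\theta(h)}\bar\nu(\bx)\qquad(h\in V).
\]
Let $\eps\downarrow0$, and use $-h$ as well as $h$. This gives
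\begin{equation}\label{eq:invariance}
\nu(\cdot+h)=e^{-\theta(h)}\nu(\cdot)\qquad(h\in V).
\end{equation}

Fix $v_0\in\supp\bX$, with $v_0=0$ if $\alpha<1$. A linear functional $\ell$ that vanishes on $V$ takes, $\nu_t$-almost everywhere, the value
\[
\varphi_\ell(t)=N^{1/\alpha}\bigl(\ell(v_0)-t\,\ell(\bone)\bigr).
\]
In each of the three cases of Step 1,
\begin{equation}\label{eq:alternative}
\varphi_\ell\equiv0,\qquad\text{or}\qquad\varphi_\ell(t)\to\infty,\qquad\text{or}\qquad\varphi_\ell(t)\to-\infty .
\end{equation}

Let $\nu_J$ be the part of $\nu$ on which exactly the components in $J$ are finite, regarded as a measure on $\R^J$. Suppose that $\nu_J\ne0$. Any point $\bx\in\supp\nu$ of this kind is a limit of points $\bx_k\in\R^d$ with $\ell(\bx_k)=\varphi_\ell(t_k)$ for all $\ell$ vanishing on $V$. If $\ell$ depends only on the components in $J$, this sequence is bounded, so it is zero by \eqref{eq:alternative}. Hence $\nu_J$ is carried by $V_J$.

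By \eqref{eq:invariance}, $\theta(h)=0$ whenever $h\in V$ and $h^J=0$. So $\theta$ induces a functional $\theta_J$ on $V_J$. The Radon measure $e^{\theta_J}\nu_J$ is translation invariant on $V_J$, and therefore $\nu_J$ is a multiple of $e^{-\theta_J}L_J$.

Let $y\in V_J$ be non-negative and non-zero. The orthants $\{z\in\R^J:z>x^J+jy\}$ have finite $\nu_J$-mass and decrease to the empty set as $j\to\infty$. By \eqref{eq:invariance}, $\theta_J(y)>0$. So for small $\eta>0$ the functional $\theta_J(y)-\eta\sum_jy^j$ is non-negative on $V_J\cap[0,\infty)^J$. Farkas' lemma now gives $w\in(0,\infty)^J$ with $\theta_J=\langle w,\cdot\rangle$ on $V_J$.

\smallskip
\emph{Step 4: uniqueness.} Let $(J,w,\bx_k)$ and $(J',w',\bx_k')$ arise in this way, from the same limit point or from two different ones. Extend $w$ and $w'$ by zeros. Both agree with $\theta$ on $V$, so $\ell=\langle w-w',\cdot\rangle$ vanishes on $V$. The sequence $\ell(\bx_k)$ is bounded above, and it tends to $-\infty$ unless $J'\subset J$. The sequence $\ell(\bx_k')$ is bounded below, and it tends to $\infty$ unless $J\subset J'$. By \eqref{eq:alternative}, $\varphi_\ell\equiv0$, and so $J=J'$.

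All limit points are therefore multiples of one measure $e^{-\langle w,y\rangle}L_J(dy)$, and $\bar\nu(\bzero)=1$ fixes the constant. So $\nu_t$ converges. Taking $\bar F(d_n)=1/n$ and $c_n=N(d_n)^{-1/\alpha}$ gives \eqref{eq:hda}.
\end{proof}

\subsection{An example}
All three types occur in one two-factor model.

\begin{ex}
Let $1<\alpha<2$, and let $Z_1,Z_2$ be independent with $Ee^{-uZ_i}=e^{u^\alpha}$ for $u\ge0$. For $\rho\ge0$ put
\[
\bX=(Z_1-\rho Z_2,\ Z_2-\rho Z_1).
\]
The components have the same law, with a power right tail. They are asymptotically independent, because the jump directions are $(1,-\rho)$ and $(-\rho,1)$.

If $\rho<1$, two jumps reach $Q$, and HRV holds with $\gamma^0=1/(2\alpha)$. If $\rho=1$, then $X^2=-X^1$, $\gamma^0=-1$, and $\nu^0((\bx,\binfty])$ is proportional to $(-x^1-x^2)_+$. If $\rho>1$, then $\gamma^0=0$. By symmetry $w=(1/2,1/2)$ in Theorem \ref{thm:id}, and
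\[
\frac{P[\bX>t\bone+t^{1-\beta}\bx]}{P[\bX>t\bone]}\to e^{-\lambda(x^1+x^2)/2},\qquad
\lambda=\bigl(\alpha\,2^{1-\alpha}(\rho-1)^\alpha\bigr)^{1-\beta}.
\]
\end{ex}

\section{The non-standard case with $\alpha\le1$}\label{sec:counter}

For $\alpha\le1$, the hypothesis on $b(s)$ in Theorem \ref{thm:main} cannot be dropped.

\begin{thm}\label{thm:counter}
\begin{enumerate}[(i)]
\item For every $\alpha\in(0,1)$ there is a bivariate $\alpha$-stable vector, with non-constant components, whose minimum is in no maximal domain of attraction.
\item There is a $1$-stable vector in $\R^4$, with non-constant components, that does not have HDA.
\end{enumerate}
Consequently, HDA holds for all $\alpha$-stable vectors with non-constant components, in all dimensions, if and only if $\alpha>1$.
\end{thm}

The examples are series of independent stable factors with weights $\sigma_j>0$, chosen one at a time. At each stage we obtain finitely many strict inequalities among tail probabilities of the partial sum. These tails are continuous, so the inequalities persist under any perturbation that is small enough in probability. We always take the later weights so small that the series converges and all earlier inequalities hold for its sum. The sum is again $\alpha$-stable.

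\begin{proof}
(i) Let $\bar F$ be a continuous tail in a maximal domain of attraction. For $j\ge1$ put $q_j=\inf\{t:\bar F(t)\le2^{-j}\}$ and $\Delta_j=q_{j+1}-q_j>0$. The ratio $\Delta_{j+1}/\Delta_j$ converges \cite[Theorem 1.1.6]{dHF}, so it is bounded by some $M\ge2$. Suppose that $t'<t<t''$ and
\begin{equation}\label{eq:kink}
\bar F(t')>4\bar F(t),\qquad \bar F(t'')>2^{-l}\bar F(t)
\end{equation}
for a positive integer $l$. Choose $j$ with $2^{-j-2}\le\bar F(t)<2^{-j-1}$. Then $t'<q_j<q_{j+1}<t$ and $t''<q_{j+l+2}$. Hence
\begin{equation}\label{eq:spacing}
t''-t\le M^{l+2}(t-t').
\end{equation}

Let $Z_j$ be independent with $Ee^{-uZ_j}=e^{-u^\alpha}$, and put
\[
\bX_k=(-1,0)+\sum_{j=1}^k\sigma_jZ_j\,(1,-1/j),\qquad\sigma_1=1 .
\]
The tail $\bar F_k$ of $\min\bX_k$ is Lipschitz and has right endpoint $t_k=-1/(k+1)$. Given $\sigma_1,\dots,\sigma_k$, fix $t''\in(t_k,t_{k+1})$ and let $\sigma=\sigma_{k+1}\downarrow0$. Since $\min\bX_{k+1}\le\min\bX_k+\sigma Z_{k+1}$,
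\[
\bar F_{k+1}(t_k)\le E\min(1,C\sigma Z_{k+1})=O(\sigma^\alpha).
\]
On the other hand, $\min\bX_{k+1}>t''$ if the first $k$ factors are small and $\sigma Z_{k+1}$ lies in a short fixed interval around $(k+1)/(k+2)$. So $\bar F_{k+1}(t'')\ge C'\sigma^\alpha$ with $C'>0$. Thus the second inequality in \eqref{eq:kink} holds for $\bar F_{k+1}$ at $t=t_k$, with a single $l$ for all small $\sigma$.

Now choose $t'<t_k$ with $t''-t_k>k^{l+2}(t_k-t')$. Since $\bar F_{k+1}(t')\to\bar F_k(t')>0$, the first inequality in \eqref{eq:kink} also holds for small $\sigma$. Fix such a $\sigma$ and continue. The minimum of $\lim_k\bX_k$ violates \eqref{eq:spacing} for every $M$.

\smallskip
(ii) Let $Z_j$ be independent with $Ee^{-uZ_j}=e^{u\log u}$. As $u\to\infty$, $\log P[Z_j<-u]\sim-e^{u-1}$, and the density of $Z_j$ at $u$ is asymptotic to $u^{-2}$ \cite[Section 2.5]{Zol}. Call
\[
\bX=(0,-Z_0)+\sum_{j=1}^k\sigma_jZ_j\,(1,-\phi_j),\qquad 1=\phi_1>\dots>\phi_k>0,
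\]
a \emph{block}. We claim that the tail $\bar F$ of its minimum satisfies
\begin{equation}\label{eq:loglog}
\frac{\log(-\log\bar F(t))}{t}\to\varrho:=\frac{1+\phi_k}{a},\qquad a=1+\sum_{j=1}^{k-1}\sigma_j(\phi_j-\phi_k).
\end{equation}
The variable $\phi_kX^1+X^2$ has the law of $-aZ_0$ plus a constant. It exceeds $(1+\phi_k)t$ when $\min\bX>t$, which gives the required upper bound on $\bar F$.

For the lower bound, require $-\varrho t-2\le Z_j\le-\varrho t-1$ for $0\le j<k$. This has probability at least $\exp(-Ce^{\varrho t})$, and it gives $\phi_kX^1+X^2\ge(1+\phi_k)t+1$. With conditional probability at least $C't^{-2}$, the last factor puts $X^1$ in $(t,t+1)$, and then $X^2>t$. This proves \eqref{eq:loglog}.

Adding a factor with slope $\phi<\phi_k$ and any positive weight changes the rate to
\[
\frac{1+\phi}{1+\sum_{j\le k}\sigma_j(\phi_j-\phi)} .
\]
This expression is continuous in $\phi$, equals $\varrho$ at $\phi_k$, and is less than $1$ at $0$. So if $\varrho>1$, any rate in $(1,\varrho)$ can be reached with an arbitrarily small weight.

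Start with two independent blocks of rate $2$, with tails $\bar F_{\rm I}$ and $\bar F_{\rm II}$. At stage $k\ge2$, lower the rate of the first block to $1+1/k$ if $k$ is even, and that of the second block if $k$ is odd. Then choose $t_k>k$ at which $\log\bar F_{\rm I}/\log\bar F_{\rm II}$ is less than $1/k$ for even $k$, and greater than $k$ for odd $k$. The limiting four-dimensional vector has $\bar F=\bar F_{\rm I}\bar F_{\rm II}$, and $\log\bar F_{\rm I}(t)/\log\bar F(t)$ has both $0$ and $1$ as limit points.

Suppose that this vector had HDA. Its minimum is unbounded above and has a tail lighter than any power, since the second component has no upward jumps. So $\gamma^0=0$, and we may normalize so that $\bar\nu^0(y\bone)=e^{-y}$. Convergence of types gives $\bar\nu^0(\bx+y\bone)=e^{-y}\bar\nu^0(\bx)$, so the monotone function $\bar\nu^0$ is positive and continuous. It also gives $d_{2n}=d_n+c_n(\log2+o(1))$. By independence of the blocks,
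\[
\bar F_{\rm I}(d_{2n})/\bar F_{\rm I}(d_n)\to\bar\nu^0(\log2,\log2,0,0).
\]
Hence $j^{-1}\log\bar F_{\rm I}(d_{2^j})$ converges, while $j^{-1}\log\bar F(d_{2^j})\to-\log2$. By monotonicity $\log\bar F_{\rm I}(t)/\log\bar F(t)$ converges, which is a contradiction.
\end{proof}

For $\alpha>1$, factors of small weight cannot destroy HDA. They can still rule out an asymptotic formula of the usual kind.

\begin{ex}\label{eg:slow}
Let $1<\alpha<2$, let $Z_j$ be independent with $Ee^{-uZ_j}=e^{u^\alpha}$, and for $1\le k\le\infty$ put
\[
\bX_k=(0,-Z_0)+\sum_{j=1}^k\sigma_jZ_j\,(1,-1/j).
\]
By Theorem \ref{thm:id}, $-\log\bar F_k(t)\sim c^{[k]}t^\beta$. The admissible weights are $(u,1-u)$ with $0\le u\le1/(k+1)$, and on this interval
\[
\kappa_k(u)=(1-u)^\alpha+\sum_{j=1}^k\sigma_j^\alpha\Bigl(\frac{1-u}{j}-u\Bigr)^\alpha
\]
is strictly decreasing. So for finite $k$ we have $\kappa_\infty(0)\ge\kappa_k(0)>\min\kappa_k$. Hence $c^{[k]}-c^{[\infty]}\ge\delta_k$, where $\delta_k>0$ depends only on $\sigma_1,\dots,\sigma_k$.

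Given any function $\eps(t)\downarrow0$, choose $t_k>k$ with $\eps(t_k)<\delta_k/2$ and $-\log\bar F_k(t_k)>(c^{[k]}-\delta_k/2)t_k^\beta$. With the later weights small enough,
\[
-\log\bar F_\infty(t_k)>\bigl(c^{[\infty]}+\eps(t_k)\bigr)t_k^\beta\qquad\text{for all }k .
\]
So the logarithmic asymptotics can be approached arbitrarily slowly. In particular, the joint tail need not be asymptotic to $Ct^\varrho e^{-ct^\beta}$ for any constants, although \eqref{eq:idratio} holds.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

For stable risks with non-constant components, HDA is automatic when the margins are equal or the mean is finite. In the bivariate standard case, the limit relation on which the estimators of \cite{MR} rest therefore holds for every stable law. When $\alpha\le1$ and the margins differ, it can fail.

Several questions remain. Our counterexample for $\alpha=1$ has dimension four, and we have not settled dimensions two and three. For $\alpha>1$, Theorem \ref{thm:functional} places every order statistic that is unbounded above in a domain of attraction. We proved convergence of measures, however, only on the cone where all the chosen components are large, and we did not treat the intermediate cone $\E^\sqcap$ of \cite{MR}. Finally, we obtained no rates of convergence. Example \ref{eg:slow} suggests that confidence statements will need regularity of the spectral measure.

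\end{document}
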